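\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\tk}[1]{\texttt{#1}}

\title{Exact BPE of Substrings and Splices:\\ A Linear-Size Text Index for Normalized Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental byte-pair encoding (BPE) stores the tokenizations of all prefixes of a text in linear space. Prompts are also truncated, chunked and assembled from earlier pieces, and any of these operations can change every token. We show that linear space suffices for them too. For every normalized dictionary, without pre-tokenization, we give a deterministic index that uses $O(n)$ words for a text of $n$ bytes, besides polynomial-size tables that depend only on the dictionary. It tokenizes any concatenation of $k$ substrings in $k$ times polylogarithmic time, however long the substrings and the tokens are. The result is the exact token count together with random access to the tokens. On a growing text the bounds are amortized, with polylogarithmic time per appended byte. On a fixed text they hold in the worst case after $\tilde O(nt^2)$ preprocessing, where $t$ is the maximum token length. The index rests on a structural theorem: every text has a set of $O(n\log^3 n)$ token occurrences that contains all but $O(\log^4 n)$ tokens of each of its substrings. The results are theoretical, and the exponents of the logarithms are large.
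\end{abstract}

\section{Introduction}

Byte-pair encoding (BPE)~\cite{sennrich} turns bytes into tokens by applying merge rules in a fixed order. A serving system often tokenizes text that it has already seen. It drops the start of a conversation, cuts a document to a token budget, or builds a prompt from parts of earlier ones. Reusing the old tokens is not exact, and the error need not stay near the cuts. With the single rule $(\tk a,\tk a)\to\tk{aa}$, deleting the first byte of a long run moves every token.

For appends the problem is well understood. Jiang and Gong~\cite{jg} maintain the tokenization of every prefix in $O(\log^2t)$ time per byte, where $t$ is the maximum token length. Verma and Ying~\cite{vy} reach $O(\log t)$ by weighting a centroid search so that its costs telescope. Both store one token per position, which works because the prefix tokenizations form a tree. Substring tokenizations do not. They use every occurrence of every token, up to $nt$ in all, and a token in the middle of a substring can depend on both ends. One can tabulate all the ways in which a tokenization may cross a position, but the resulting bounds are polynomial in $t$.

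We remove this dependence. We weight each token occurrence by the number of left ends and the number of right ends that produce it. These weights change monotonically along a tokenization and also over the course of the merges. The two monotonicities together force all substrings to draw nearly all of their tokens from one set of near-linear size, so a small cache can serve them all. For normalized dictionaries, applied without pre-tokenization, our contributions are:
\begin{itemize}
\item a \emph{core} of $O(n\log^3n)$ token occurrences that contains all but $O(\log^4n)$ tokens of every substring (Section~\ref{sec:core});
\item a search that finds the tokens at many positions together, by running binary searches side by side and always correcting the earliest error (Section~\ref{sec:search});
\item an index of $O(n)$ words, besides dictionary tables, that tokenizes any concatenation of $k$ substrings in $k$ times polylogarithmic time. The bound is amortized on a growing text, and worst-case on a fixed text after $\tilde O(nt^2)$ preprocessing (Section~\ref{sec:index}).
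\end{itemize}
The case $k=1$ covers range counts and sliding windows. A version of the text with $e$ edits is a concatenation of $O(e)$ substrings, once the inserted bytes have been appended.

\paragraph{Related work.}
The closest structure is the interval encoder in GitHub's \tk{bpe} library~\cite{github}, which counts the tokens of a range. It re-encodes until it rejoins a stored prefix tokenization. This is usually fast, but takes linear time on the run of \tk{a}'s above. The BPE queue of Dalirrooyfard and Ye~\cite[Lemma~2.4]{dy} supports a sliding window, but reports only its first token, and only when the window has at least $3mt$ bytes, for $m$ rules. Zhang and Cao~\cite{toktier,delta} repair an append by re-encoding a window and matching it with the cached tokens. Berglund and van der Merwe~\cite{bm} and Nidh\"ogg~\cite{ripple} study how far a change can propagate. Our bounds do not depend on that distance. Substring queries for Lempel--Ziv compression go back to Cormode and Muthukrishnan~\cite{cm}. We know of no earlier polylogarithmic guarantee in near-linear space for BPE, even for counting the tokens of one substring.

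\section{Background: runs and joints}
\label{sec:background}

\paragraph{Dictionaries.}
A dictionary is a ranked list of $m$ rules $(x,y)\to xy$ over the bytes. Each rule in turn makes one pass from left to right. As in~\cite{jg,vy}, the dictionary is \emph{normalized}: every token is the tokenization of its own spelling, and every token other than a byte has exactly one rule, whose operands are created earlier. We add a sentinel symbol \tk{\#} that occurs in no rule. We write $\first(Z)$ and $\last(Z)$ for the end tokens of the tokenization of $Z$.

\paragraph{Runs.}
Strings and tokens are \emph{placed}: they occupy intervals of integer positions, within a fixed range of polynomial size. Boundary $b$ lies between positions $b-1$ and $b$. The \emph{times} are $0$ followed by the pairs $(r,b)$ in lexicographic order. At time $(r,b)$, if two tokens meet at $b$ and are the operands of rule $r$, they merge and $b$ \emph{dies}. This process is the \emph{run} of a string. ``At time $T$'' means just after step $T$. The preceding time is $T^-$, the last time is $\omega$, and $\infty>\omega$ means never.

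Let $Z_T(p)$ be the token that covers position $p$ at time $T$ in the run of $Z$. A token is \emph{formed by} $T$ if its own run has a single token at $T$. For adjacent tokens $x,y$, let $\kappa(x,y)$ be the time at which the joint between them dies in the run of $xy$. We use three facts (Appendix~\ref{app:framework}).
\begin{itemize}
\item[\textbf{F1}] \textbf{Cutting.} If a boundary is alive at $T$, then up to $T$ its two sides run as they would alone.
\item[\textbf{F2}] \textbf{Gluing.} In a concatenation $Z_1\cdots Z_h$ of nonempty strings, all joints are alive at $T$ if and only if $\kappa(\last(Z_g),\first(Z_{g+1}))>T$ for every $g<h$.
\item[\textbf{F3}] \textbf{Independent sides.} An occurrence $Z[a,b)$ of a token is a token of $Z[i,j)$ at $T$ if and only if it is a token of both $Z[i,b)$ and $Z[a,j)$ at $T$.
\end{itemize}

\paragraph{Model and tables.}
The text is $s$, of length $n$. Let $D=\sum_v|v|^2$, summed over all tokens, so $D=O(mt^2+1)$. Let $N$ be a known upper bound on $n$, $D$ and the number of substrings in a query, and put $\ell=\lceil\log_2(N+1)\rceil$. We use a word RAM with $\Omega(\ell)$-bit words. A \emph{factor} is a substring of a token. Tables of $O(D\log D)$ words, built from the dictionary in polynomial time, provide the following (Appendix~\ref{app:framework}):
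\begin{itemize}
\item $\kappa(x,y)$ in $O(\ell^2)$ time, and $v_T(p)$ for a token $v$ in $O(\ell)$ time;
\item in $O(1)$ time, equality of factors, extension of a factor by a byte, and the first token, last token and token count of a factor.
\end{itemize}

\paragraph{Example.}
Let $s=\tk{abcdefghijkl}$. First list the rules $(\tk a,\tk b),(\tk b,\tk c),\dots,(\tk k,\tk l)$, and then $(\tk{ij},\tk{kl})$, $(\tk{hi},\tk{jk})$, \dots, $(\tk{ab},\tk{cd})$. The left end of a substring decides how letters are paired, and the right end decides how pairs are paired. Thus $s[1,9)$ becomes $\tk{bcde}\mid\tk{fghi}$. Neither token occurs in the tokenization of any prefix or suffix of $s$, so running an incremental tokenizer in both directions does not find them.

\section{A small core for all substrings}
\label{sec:core}

\begin{theorem}[Core]
\label{thm:core}
For every normalized dictionary and every text $s$ of length $n\ge2$, there is a set $C$ of $O(n\log^3n)$ placed tokens such that the tokenization of each substring of $s$ has $O(\log^4n)$ tokens outside $C$. The constants do not depend on the dictionary.
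\end{theorem}

\paragraph{Weights.}
For a token occurrence $v=s[a,b)$ that is formed by $T$, let
\[
A_T(v)=\{i\le a: v\text{ is a token of }s[i,b)\text{ at }T\},\quad
B_T(v)=\{j\ge b: v\text{ is a token of }s[a,j)\text{ at }T\}.
\]
By F3, $v$ is a token of $s[i,j)$ at $T$ exactly when $i\in A_T(v)$ and $j\in B_T(v)$. The \emph{class} of $v$ at $T$ is
\[
(\alpha,\beta)=\bigl(\lfloor\log_2|A_T(v)|\rfloor,\ \lfloor\log_2|B_T(v)|\rfloor\bigr).
\]
Both coordinates lie in $\{0,\dots,\lambda-1\}$, where $\lambda=\lfloor\log_2n\rfloor+1\le\ell$. We say that $v$ at $T$ \emph{grows into} $v'$ at $U\ge T$ if $v'$ is formed by $U$ and $v$ is a token of the run of $v'$ at $T$. By F1, this holds whenever $v$ and $v'$ cover the same position of one run at these times.

\begin{lemma}[Classes]
\label{lem:classes}
The following statements hold, as do their mirror images.
\begin{itemize}
\item[(a)] In a substring at a fixed time, $\alpha$ is nondecreasing and $\beta$ is nonincreasing from left to right.
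\item[(b)] If $v$ at $T$ grows into $v'$ at $U$, neither coordinate increases.
\item[(c)] Over all substrings, at most one token directly follows a given $v$ at $T$ and has the same $\beta$. For each $U\ge T$, $v$ grows into at most one token at $U$ with the same left end and the same $\beta$.
\item[(d)] At a fixed position of a substring, $\alpha$ and $\beta$ never drop in the same step.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $v'$ follow $v$ in $s[i,j)$ at $T$, and let $i'\in A_T(v)$. Then $v$ is a token of $s[i',j)$ at $T$, and by F1 it is again followed by $v'$. So $A_T(v)\subseteq A_T(v')$, and symmetrically $B_T(v')\subseteq B_T(v)$.

(b) A substring that has $v'$ at $U$ has $v$ at $T$, by F1. So $A_U(v')\subseteq A_T(v)$ and $B_U(v')\subseteq B_T(v)$.

(c) At any one time, distinct tokens with the same left end $a$ have disjoint sets $B$, because $s[a,j)$ has only one first token. Two candidates would therefore give disjoint subsets of $B_T(v)$, each of size at least $2^\beta$. But $|B_T(v)|<2^{\beta+1}$.

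(d) Let $v$ cover the position in $s[i,j)$ at $T^-$, where $T=(r,b)$. By symmetry, assume that $b$ is not the right end of $v$. For $j'\in B_{T^-}(v)$, the runs of $s[i,j')$ and $s[i,j)$ have the same tokens at $T^-$ up to and including $v$. Step $T$ treats $v$ alike in both, so the set $B$ loses no element.
\end{proof}

\paragraph{Why it works.}
Draw the run of a substring with position on one axis and time on the other. Each value of $\alpha$ is lost along a rising curve, and each value of $\beta$ along a falling curve. There are $O(\log^2n)$ crossings. In a window with no crossing, the run consists of phases in which only one coordinate drops. We arrange the possible phases in a tree, and give each node a set of boundaries. The children for $\alpha$ have disjoint sets, and so do the children for $\beta$, so the total size might seem to double at each level. However, an $\alpha$-child and a $\beta$-child share at most one boundary. It follows that $\sum|Y|\log|Y|$, taken over the sets $Y$ of a level, never increases. Appendix~\ref{app:core} gives the full proof.

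\paragraph{Tracks.}
Link $v$ to $v'$ if $v'$ directly follows $v$ in the tokenization of some substring and they have the same class at time $\omega$. By Lemma~\ref{lem:classes}(c), the links form disjoint paths, which we call \emph{tracks}. These are the symmetric centroid paths of Ganardi, Je\.z and Lohrey~\cite{gjl}, applied to the graph of compatible token occurrences.

\begin{corollary}
\label{cor:tracks}
The tokenization of a substring changes track at most $2\ell$ times. Let $z=c\ell^4$ for a sufficiently large integer constant $c\ge16$. The tracks with more than $z$ tokens contain at most $4\ell^3n$ tokens in all.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:classes}(a). By F1 and F2, a track is the tokenization of the substring that it spells. By Theorem~\ref{thm:core}, a track with more than $z$ tokens has at least half of them in $C$. Tracks are disjoint, and Appendix~\ref{app:core} gives $|C|\le2\lambda^3n$.
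\end{proof}

\section{Binary search at many positions}
\label{sec:search}

By Corollary~\ref{cor:tracks}, a substring follows few tracks, and the long tracks have near-linear total size. We still have to find the right ones. The choice at each position depends on the choices on both sides of it, so we make all choices together.

Let $X$ begin and end with \tk{\#}. Choose some positions as \emph{marks}, including both sentinels. A \emph{span} is a pair $p<q$ of consecutive marks, and it \emph{owns} the boundaries $p+1,\dots,q$. A pair $(u,v)$ of placed tokens is \emph{feasible at $T$} for this span if some string $Z$ that agrees with $X$ on $[p,q]$ has $Z_T(p)=u$ and $Z_T(q)=v$. The \emph{true pair} is $(X_\omega(p),X_\omega(q))$.

\begin{lemma}[Feasibility test]
\label{lem:test}
Let $u$ cover $p$ and end at $a$, and let $v$ cover $q$ and start at $b$. Then $(u,v)$ is feasible at $T$ if and only if both tokens are formed by $T$, both agree with $X$ where they meet $[p,q]$, and one of the following holds: $u=v$; or $a\le b$ and the joints of $u\,X[a,b)\,v$ are alive at $T$.
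\end{lemma}
\begin{proof}
Necessity follows from F1. For sufficiency take $Z=u$ or $Z=u\,X[a,b)\,v$.
\end{proof}

By F2, a test needs two string comparisons, the first and last tokens of the \emph{gap} $X[a,b)$ if it is nonempty, and $O(\ell^2)$ further time.

A span is either \emph{free} or \emph{listed}. A listed span comes with a balanced search tree of pairs that are feasible at $\omega$, in the order defined in Appendix~\ref{app:search}. It also comes with a subdivision into smaller spans, to be used if needed.

\begin{proposition}[Joint search]
\label{prop:search}
A deterministic algorithm finds the final token of $X$ at every mark. It subdivides a listed span exactly when the true pair is absent from its tree. If $H$ spans are used in all, it makes $O(H\ell^2)$ feasibility tests, all on free spans, and takes $O(H\ell^3)$ further time.
\end{proposition}

\paragraph{Why it works.}
Each span guesses its two final tokens. A final token determines its own past, so a guess predicts the token at its mark at every time. Look at the first time when two neighbors disagree or a guess stops being feasible. Until then, all predictions are correct. The span that owns the boundary in question can tell what really happens next, and this exposes a wrong guess. Candidates are sorted by their pasts, so we also learn on which side of that guess the truth lies. Appendix~\ref{app:search} gives the full proof.

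\section{The index}
\label{sec:index}

The index supports three operations.
\begin{itemize}
\item $\textsc{Append}(c)$ adds a byte to $s$.
\item $\textsc{Splice}(i_1,j_1,\dots,i_k,j_k)$ returns the token count of $s[i_1,j_1)\cdots s[i_k,j_k)$ and a \emph{handle} of $O(k)$ words. The substrings may overlap, repeat and come in any order.
\item $\textsc{Token}(h,x)$ returns the token that covers position $x$ of the string with handle $h$, together with its endpoints and its index in the tokenization.
\end{itemize}
Handles stay valid under all later operations. The token with a given index can be found by binary search on $x$.

\begin{theorem}[Substrings and splices]
\label{thm:main}
For every normalized dictionary, given its tables of $O(D\log D)$ words, there is a deterministic index of $O(n)$ words, not counting handles and $O(k)$ working words per splice, with the following bounds.
\begin{itemize}
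\item[(a)] Starting from the empty text, the amortized time is $O(\log^7N)$ for \textsc{Append}, $O(k\log^{11}N)$ for \textsc{Splice} and $O(\log^9N)$ for \textsc{Token}.
\item[(b)] For a fixed text, after preprocessing in $O(nt^2\log^2N)$ time and $O(nt)$ temporary space, the bounds for \textsc{Splice} and \textsc{Token} hold in the worst case.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Anchors and blocks.} Let $a_0=0$, and let $a_{g+1}$ be the least position such that $s[a_g,a_{g+1}]$, with both ends included, is not a factor. We call the $a_g$ \emph{anchors}. They cut $s$ into \emph{phrases}, each of which is a factor. We store the phrase of every position, in $O(1)$ amortized time per append. No factor occurring in $s$ covers two anchors. Hence a factor can be compared with a substring of $s$ in $O(1)$ time: either the substring has two anchors, or it consists of at most two known factors.

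A \emph{block} of level $e\ge0$ is a pair of anchors $(a_{gz2^e},a_{(g+1)z2^e})$. Each block has a cache, initially empty, of pairs that are feasible for it at $\omega$. With a pair we store its \emph{count}, the number of owned boundaries that survive. By F1 this is $0$ if the two tokens are equal, and otherwise one more than the token count of the gap. It therefore does not depend on the context.

\emph{Substring queries.} Given $i\le x<j$, a substring query returns the token count of $s[i,j)$, and its token at $x$ with that token's index. Put $X=\tk{\#}\,s[i,j)\,\tk{\#}$, keeping the positions of $s$, and mark the sentinels, $i$ and $x$. On each side of $x$, cover the stretch between the first and last anchor by $O(\ell)$ blocks and $O(z)$ single phrases. The blocks are listed spans, with their caches as trees. All other spans are free, and their gaps lie inside phrases. A block subdivides into its two halves, or at level $0$ into $z$ free spans. We call a subdivision a \emph{miss}.

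Run Proposition~\ref{prop:search}. Every gap that is tested is a factor, so a test takes $O(\ell^2)$ time and a span costs $O(\ell^4)$. The counts of free spans come from the tables, and adding the counts of spans answers the query. Finally, insert the true pair and count of every block that missed into its cache. This takes $O(\ell^3)$ time per insertion (Appendix~\ref{app:search}). No block is used twice in one query.

\emph{Counting misses.} An entry consists of a block and a pair of tokens covering its two anchors. Call it \emph{regular} if both tokens lie on one track, and call a miss regular if the missing entry is. A track of $y$ tokens covers at most $y$ anchors. It yields at most $y/(z2^e)$ regular entries at level $e$, and none unless $y>z$. By Corollary~\ref{cor:tracks}, the number of regular entries is at most
\[
\frac2z\cdot4\ell^3n\le\frac n{2\ell}.
\]
An irregular miss needs a change of track at a boundary that the block owns. So a query has at most $2\ell$ irregular misses per level, and $O(\ell^2)$ in all. These create $O(z\ell+\ell^2)=O(\ell^5)$ spans. A query thus takes $O(\ell^9)$ time, plus $O(z\ell^4)=O(\ell^8)$ for each regular miss.

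\emph{A growing text.} Empty all caches whenever a substring query leaves more than $n$ entries in them, where $n$ is the current length. This divides the operations into periods. Analyze a period using the tracks of the text at its end, of length $n'$. This is legitimate because appends change neither the existing blocks nor the tokenizations of existing substrings. Each regular entry is missed at most once in the period, so regular misses cost $O(n'\ell^7)$. A completed period inserts more than $n'/2$ irregular entries. It therefore has $\Omega(n'/\ell^2)$ queries, and we charge $O(\ell^9)$ to each. The unfinished period is charged to the appends. Altogether, $n$ appends and $Q$ substring queries take $O(n\ell^7+Q\ell^9)$ time. A query uses $O(n)$ spans and adds at most one entry per block, so the space is $O(n)$.

\emph{A fixed text.} By F2,
\[
|A_\omega(v)|=1+\sum_{u}|A_\omega(u)|,
\]
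where $u$ ranges over the token occurrences that end where $v$ starts and have $\kappa(u,v)=\infty$. The recurrence for $B_\omega$ is symmetric. There are at most $nt$ occurrences and $nt^2$ adjacent pairs, so all classes and tracks can be computed in $O(nt^2\ell^2)$ time and $O(nt)$ space. Store exactly the regular entries, and never change the caches. There are then no regular misses, and every substring query takes $O(\ell^9)$ time.

\emph{Splices.} Discard empty substrings, and let $X$ be the concatenation with sentinels added. Mark the sentinels and the first position of each substring, and make all spans free. Every gap lies inside one of the substrings, so two substring queries give its first and last tokens. Proposition~\ref{prop:search} finds the tokens at all marks with $O(k\ell^2)$ substring queries. By F1, the remaining tokens of $X$ are those of the gaps, each tokenized alone. The handle stores the tokens at the marks, the positions of the gaps in $X$ and in $s$, and prefix sums of the token counts. \textsc{Token} is a binary search in the handle followed by at most one substring query.
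\end{proof}

\paragraph{What is new.}
Size weights that telescope were brought to incremental BPE by Verma and Ying~\cite{vy}. The two-sided weights and the bound on track changes come from~\cite{gjl}, and they apply to any directed acyclic graph. They do not bound the total size of the long tracks. That bound is specific to BPE, and we obtain it by following the weights through time. The joint search is also new. It needs only that cached pairs are feasible, so the online index never computes a weight, a track or the core.

\section{Conclusion}

For a normalized dictionary, one linear-size index gives the exact tokenization of every substring of a text, and of every concatenation of substrings, in polylogarithmic time per piece. The bound is amortized on a growing text and worst-case after preprocessing. We have not optimized the exponents or implemented the index, and for prefixes alone the search of~\cite{vy} is much faster. Three questions remain: whether the worst-case index can be built in near-linear time, whether $O(\log N)$ time per piece is possible, and how to include a pre-tokenizer.

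\appendix

\section{The inherited framework}
\label{app:framework}

At time $\omega$, F1 is the truncation property of~\cite{bm,jg}, and F2 amounts to the adjacent-pair criterion of~\cite{github,vieira}. We need them at all times, so we include the proofs.

\paragraph{F1: cutting.}
A step reads only the two tokens that meet at one boundary. While $b$ is alive, a step at any other boundary reads and changes only one side of $b$. Induction on time proves the claim.

\paragraph{F2: gluing.}
By F1, the last token in the run of $Z_g$ is, at every time, the last token in the run of $\last(Z_g)$. The same holds for first tokens. Until some joint dies, the parts run separately, so joint $g$ sees the same two tokens as in the run of $\last(Z_g)\first(Z_{g+1})$. The first joint to die therefore dies at the least of the values $\kappa$.

\paragraph{F3: independent sides.}
Let $v=Z[a,b)$. By F1, $v$ is a token at $T$ exactly when it is formed by $T$ and both of its ends are alive. Since $\first(v)=\last(v)=v$, applying F2 to the nonempty parts among $Z[i,a)$, $v$ and $Z[b,j)$ gives one condition for each end. These are also the conditions for $Z[i,b)$ and for $Z[a,j)$.

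\paragraph{Tables.}
The trie of all factors has $O(D)$ nodes. Store the node of every triple (token, start, end). At each node store one such triple, and the first token, last token and token count of the factor. For each token $v$ and each offset in it, store the at most $|v|$ tokens that cover the offset during the run of $v$, with their times. Binary search then gives $v_T(p)$. All of this takes $O(D)$ words.

For $\kappa$, consider a rule $(x',y')$ of rank $r$. It kills the joint of $xy$, if the joint is still alive, exactly when the run of $x$ ends in $x'$ after pass $r$ and the run of $y$ begins with $y'$ before pass $r$. Make each token a child of its right operand. The first condition says that $x$ is $x'$ or lies in the subtree of a child of $x'$ with rank greater than $r$. In a preorder that visits children by decreasing rank, these tokens form an interval, which is the valid interval of~\cite[Sec.~4.3]{jg}. The second condition gives an interval in the forest of left operands, using children of rank at least $r$.

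Each rule is thus a rectangle, and $\kappa(x,y)$ is given by the least rank of a rectangle that contains $(x,y)$. Store the rectangles in a segment tree on the first coordinate. At each node, store the least rank as a step function of the second coordinate. This takes $O(D\log D)$ words and $O(\ell^2)$ time per query.

\section{The core: details}
\label{app:core}

A \emph{window} is an interval $W=[p,q]$ of positions with $p<q$. Its \emph{inner boundaries} are $p+1,\dots,q$. A \emph{state} on $W$ consists of a time and the tokens that meet $W$ at that time, in the run of some substring containing $W$. It is \emph{flat} if all its tokens have the same class.

Suppose that two states have the same time and share a token. By Lemma~\ref{lem:classes}(c), they agree to the right of that token if $\beta$ is constant on each, and to the left of it if $\alpha$ is constant on each. In particular, a flat state is determined by its time and any one of its tokens.

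A substring $P$ containing $W$ is \emph{pure} on $W$ if its run has flat states $S_0,\dots,S_h$ with the following properties. The state $S_0$ is at time $0$. Each $S_{g+1}$ is the first flat state of $P$ after $S_g$ with a different class, and the two classes differ in only one coordinate. After $S_h$, the class does not change at any position of $W$.

\begin{lemma}[Few crossings]
\label{lem:pure}
Every substring $P$ has a set of $O(\lambda^2)$ boundaries such that $P$ is pure on each window in $P$ that has none of them as an inner boundary.
\end{lemma}
\begin{proof}
For a position $x$ of $P$ and $1\le e<\lambda$, let $f_e(x)$ be the first time at which the token at $x$ has $\alpha<e$, or $\infty$ if there is none. Define $g_e(x)$ in the same way for $\beta$. By Lemma~\ref{lem:classes}(a), $f_e$ is nondecreasing and $g_e$ is nonincreasing. Each of the $O(\lambda^2)$ conditions
\[
f_e(x)=0,\quad f_e(x)=\infty,\quad g_e(x)=0,\quad g_e(x)=\infty,\quad f_e(x)<g_{e'}(x)
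\]
therefore changes its truth value at no more than one boundary. Take these boundaries, and let $W=[p,q]$ avoid them.

For each $e$ with $0<f_e<\infty$ on $W$, let $I_e$ be the time interval $[f_e(p),f_e(q)]$. For each $e$ with $0<g_e<\infty$ on $W$, let $J_e=[g_e(q),g_e(p)]$. On $W$, $\alpha$ changes only during the $I$'s and $\beta$ only during the $J$'s. By Lemma~\ref{lem:classes}(a,b), the state at $T$ fails to be flat exactly when $T$ lies in one of these intervals and is not its last time. In particular, the state at time $0$ is flat.

Every $I_e$ is disjoint from every $J_{e'}$. Indeed, if $f_e<g_{e'}$ on $W$, then $f_e(q)<g_{e'}(q)$ and $I_e$ comes first. Otherwise $g_{e'}(p)\le f_e(p)$, equality is excluded by Lemma~\ref{lem:classes}(d), and $J_{e'}$ comes first.

Start from a flat state, and suppose that the next change of class on $W$ is a drop of $\alpha$ at time $T$. Take the maximal chain of overlapping $I$'s that contains $T$. It meets no $J$. At its last time the state is flat, $\alpha$ is smaller and $\beta$ is unchanged. So the first flat state with a new class differs only in $\alpha$. A drop of $\beta$ is symmetric. Repeat until no change remains.
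\end{proof}

\begin{lemma}[One window]
\label{lem:window}
For a window $W$ with $L$ inner boundaries, there is a set $C_W$ of at most $2\lambda^2L$ placed tokens with the following property. If $P$ is pure on $W$, then all but at most $2\lambda$ of the final tokens of $P$ that start at inner boundaries of $W$ belong to $C_W$.
\end{lemma}
\begin{proof}
The state $S_0$ at time $0$ is the same for all substrings. If it is not flat, no substring is pure, so assume that it is.

\emph{The tree.} Let $S$ be a flat state of class $(\alpha,\beta)$, and let $b$ be an inner boundary alive in $S$. An \emph{$\alpha$-successor} of $(S,b)$ is a later flat state in which $b$ is alive, whose class is $(\alpha',\beta)$ with $\alpha'<\alpha$, and whose token starting at $b$ has grown from the token of $S$ starting at $b$. By Lemma~\ref{lem:classes}(c), there is at most one at each time. Let $\nxt_\alpha(S,b)$ be the earliest, if there is any. Define $\nxt_\beta(S,b)$ symmetrically, using the token that ends at $b$.

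The nodes of the tree are pairs $(S,Y)$, where $Y$ is a set of inner boundaries alive in $S$. The root is $S_0$ with all inner boundaries. To form the $\alpha$-children of $(S,Y)$, group the $b\in Y$ by the value of $\nxt_\alpha(S,b)$, omitting those for which it is undefined, and pair each group with that state. Form the $\beta$-children in the same way. The sum $\alpha+\beta$ drops along every edge, so there are at most $2\lambda$ levels.

\emph{The size of the tree.} An $\alpha$-child and a $\beta$-child of one node share at most one boundary. Suppose that they share $b<b'$. By F1, both states agree between $b$ and $b'$ with the run of $s[b,b')$, each at its own time. A token of one state then grows into a token of the other. By Lemma~\ref{lem:classes}(b), one of the two classes is at most the other in both coordinates. This is impossible, since they are $(\alpha',\beta)$ and $(\alpha,\beta')$ with $\alpha'<\alpha$ and $\beta'<\beta$.

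Put $\varphi(Y)=|Y|\log_2|Y|$. Complete the sets of the $\alpha$-children to a partition of $Y$ by adding singletons, and do the same for the $\beta$-children. A uniformly random $b\in Y$ is determined by its parts in the two partitions. By subadditivity of entropy,
\[
\log_2|Y|\ \le\ 2\log_2|Y|-\frac1{|Y|}\sum_{\text{children }(S',Y')}\varphi(Y').
\]
So the children have total $\varphi$ at most $\varphi(Y)$, and each level has total at most $L\log_2L\le\lambda L$. Since $|Y|\le\varphi(Y)$ when $|Y|\ge2$, the nodes with $|Y|\ge2$ satisfy $\sum|Y|\le2\lambda^2L$.

For each such node $(S,Y)$ and each $b\in Y$, take the token of $S$ that starts at $b$. By Lemma~\ref{lem:classes}(c), it grows into at most one token at time $\omega$ with the same left end and the same $\beta$. These final tokens make up $C_W$.

\emph{One phase of a pure substring.} Let $P$ be pure, with flat states $S_0,\dots,S_h$, and let $R$ be the set of inner boundaries that survive in $P$. Consider the phase from $S_g$, at time $T$, to $S_{g+1}$, at time $T'$. By symmetry, let the classes be $(\alpha,\beta)$ and $(\alpha',\beta)$. By Lemma~\ref{lem:classes}(b), all tokens of $P$ on $W$ have second coordinate $\beta$ throughout $[T,T']$.

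A \emph{guide} is a flat state at a time $U\in(T,T']$ that contains the token $P_U(q)$ and has first coordinate less than $\alpha$. We call this coordinate its \emph{height}. A guide need not be a state of $P$. Heights do not increase with time, and $S_{g+1}$ is a guide of height $\alpha'$. Let $G_e$ be the earliest guide of height $e$, if there is one. We make three observations.
\begin{itemize}
\item[(i)] Let $b\in R$ be alive in a flat state at a time $U\in[T,T']$. The state contains the token $P_U(b)$, which starts at $b$, if and only if it contains $P_U(q)$. In that case it agrees with $P$ to the right of $b$. Indeed, if it contains $P_U(b)$, the agreement holds because $\beta$ is constant on both states. If it contains $P_U(q)$, the agreement follows from F1, applied at $b$ and at the right end of $P_U(q)$.
\item[(ii)] A substring $P'$ whose run passes through a guide of height $e$ also passes through $G_e$. To see this, let $U$ be the time of $G_e$. By F1, $P'_U(q)=P_U(q)$, and this token has first coordinate $e$. The other tokens of $P'$ on $W$ at $U$ have first coordinate at most $e$ by Lemma~\ref{lem:classes}(a), and at least $e$ by Lemma~\ref{lem:classes}(b). So this state and $G_e$ share their last token and have constant first coordinate, and they are equal. In particular, an inner boundary alive in any guide of height $e$ is alive in $G_e$.
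\item[(iii)] $G_{\alpha'}=S_{g+1}$. By (ii), $P$ passes through $G_{\alpha'}$, and $S_{g+1}$ is its first flat state after $S_g$ with a new class.
\end{itemize}
Fix $b\in R$. Let $S$ be either $S_g$ or a guide of height greater than $\alpha'$ in which $b$ is alive. By (i), its token starting at $b$ is that of $P$. By Lemma~\ref{lem:classes}(c), an $\alpha$-successor of $(S,b)$ at a time $U\le T'$ must contain $P_U(b)$. Using (i) in both directions, the $\alpha$-successors up to time $T'$ are exactly the guides of smaller first coordinate in which $b$ is alive. One of them is $S_{g+1}$. By (ii), the earliest is the highest $G_e$ among them.

Iterating $\nxt_\alpha$ from $(S_g,b)$ therefore visits precisely those $G_e$ in which $b$ is alive, and by (iii) it arrives at $S_{g+1}$. By (i), the elements of $R$ that are alive in a given $G_e$ form a final segment of $R$. So $\alpha-\alpha'$ cuts divide $R$ into intervals on each of which the sequence of visited states is the same.

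\emph{All phases.} The total drop of $\alpha+\beta$ is at most $2\lambda-2$. Hence $R$ splits into at most $2\lambda$ groups, and the boundaries of one group follow the same path from the root to a node with state $S_h$. If the group has at least two elements, that node has $|Y|\ge2$. No class changes after $S_h$, so the final token of $P$ at each boundary of the group is the one put into $C_W$. Only the groups of size one can fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $C$ be the union of the sets $C_W$ over the dyadic windows $W=[g2^e,(g+1)2^e]$ in $s$. There are at most $\lambda$ values of $e$, and for each the numbers $L$ add up to at most $n$. So $|C|\le2\lambda^3n$.

Given a substring $P$, remove the $O(\lambda^2)$ boundaries of Lemma~\ref{lem:pure}. The remaining boundaries inside $P$ form $O(\lambda^2)$ intervals. Each interval is the disjoint union of the inner boundaries of at most $2\lambda$ dyadic windows, and $P$ is pure on all of them. By Lemma~\ref{lem:window}, each window contributes at most $2\lambda$ tokens outside $C$. Adding the first token of $P$ and the tokens that start at removed boundaries gives $O(\lambda^4)$.
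\end{proof}

\section{The joint search: details}
\label{app:search}

\paragraph{Histories.}
For a placed token $u$ guessed at a mark $p$, abbreviate $u_T(p)$ to $u_T$. The guess is \emph{right at $T$} if $u_T=X_T(p)$. By F1, it is then right at all earlier times, and the true final token is right at every time. The \emph{history} of $u$ is the set of times at which $u_T$ changes. The history of a pair is the union of the histories of its tokens. Of two distinct histories, the larger is the one that contains the earliest time in their symmetric difference. This is a total order, and shifting all positions preserves it.

\begin{lemma}[Order]
\label{lem:order}
Consider two tokens with the same byte at a mark, or two pairs that are feasible at $\omega$ for the same span. If their predictions first differ at time $T$, then $T$ is the earliest time in the symmetric difference of their histories.
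\end{lemma}
\begin{proof}
The predictions agree at time $0$, and the histories agree before $T=(r,b)$. If $T$ were in neither history, the predictions would still agree at $T$. Suppose that it were in both. Then both runs (for pairs, the runs that witness feasibility) create the output of rule $r$ with its joint at $b$. In both, this placed token becomes the token at exactly those marks that it covers. Again the predictions would agree at $T$.
\end{proof}

The first time at which two predictions differ can be found by binary search in $O(\ell^2)$ time. A cache holds at most $D^2$ pairs, so an insertion takes $O(\ell^3)$ time. For each byte value, the dictionary tables also list all pairs (token, offset) with that byte at that offset, sorted by history. These lists take $O(D)$ words.

\paragraph{Searches and errors.}
A listed span runs one binary search, down its tree of pairs. A free span runs two, one for each mark, over the list for the byte at that mark. The current elements of the searches are the span's guess $(u,v)$. There are two kinds of \emph{error}. A \emph{clash} occurs at the first time when the two spans at a mark predict different tokens there. A \emph{fault} occurs at the first time $T$ when a span's pair $(u_T,v_T)$ is not feasible at $T$.

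By F1, a string that witnesses the feasibility of $(u_T,v_T)$ at $T$ is also a witness at every earlier time. So listed spans have no faults, and the fault of a free span can be found with $O(\ell)$ tests.

\begin{lemma}[The owner decides]
\label{lem:owner}
Let the span $(p,q)$ own $b$, and let $T=(r,b)$. Suppose that $Z$ agrees with $X$ on $[p,q]$ and has the same tokens as $X$ at $p$ and $q$ at time $T^-$. Then it has the same tokens there at time $T$.
\end{lemma}
\begin{proof}
By F1, all tokens that meet $[p,q]$ at $T^-$ are the same in both runs. Step $T$ reads only tokens among these.
\end{proof}

\begin{lemma}[No error, no wrong guess]
\label{lem:right}
If no error occurs at or before $T$, then every guess is right at $T$.
\end{lemma}
\begin{proof}
We use induction on time. At time $0$ the guesses have the correct bytes. Let $T=(r,b)$, and let all guesses be right at $T^-$. At a mark whose token at $T^-$ does not have $b$ as an end, neither the truth nor any prediction changes. If no span owns $b$, the only token that can have $b$ as an end is a sentinel, which never changes.

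Otherwise let $(p,q)$ own $b$. Its pair is feasible at $T$ and right at $T^-$, so it is right at $T$ by Lemma~\ref{lem:owner}. Take a mark $p'$ whose token at $T^-$ has right end $b$; the case of a left end is symmetric. Then $p'\le p$, and this token covers all marks from $p'$ to $p$. Each span between these marks predicts a single token for both of its marks at $T^-$. Being feasible at $T$, it does so at $T$ as well. There is no clash, so all predictions at these marks at time $T$ equal the owner's prediction $X_T(p)$. That is the true token at all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Keep the errors in a priority queue ordered by time, and the marks in a balanced search tree. If there is no error, all guesses are true by Lemma~\ref{lem:right}, and we stop.

Otherwise take an earliest error, at time $T=(r,b)$. All guesses are right at $T^-$. The true tokens never clash and are always feasible, so one of the $O(1)$ guesses involved in the error is wrong at $T$. As in the proof of Lemma~\ref{lem:right}, this requires that some span $(p,q)$ owns $b$.

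We next decide whether step $T$ changes the true token at $p$ or $q$. If the owner is listed, its guess is right at $T$ by Lemma~\ref{lem:owner} and gives the answer. If it is free, test whether the known pair $(X_{T^-}(p),X_{T^-}(q))$ is feasible at $T$. If nothing changes, $X$ is a witness. Conversely, a witness has these same tokens at $T^-$, because they are formed by $T^-$, and Lemma~\ref{lem:owner} then shows that nothing changes.

A token that has $b$ as an end and covers a mark must cover $p$ or $q$. So if the tokens at $p$ and $q$ do not change, the token at no mark changes. If one of them does change, rule $r$ merges at $b$, and its output becomes the token at every mark that it covers. In both cases we know the true token at any mark at time $T$.

We can therefore identify a search whose guess is right at $T^-$ and wrong at $T$. By Lemma~\ref{lem:order}, the true answer is smaller than the guess if $T$ is in the history of the guess, and larger otherwise. Advance that search by one step, and recompute the errors of its span and at its two marks.

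No step discards the true answer. The searches of a free span thus never run out of candidates. If the search of a listed span runs out, its true pair is absent, and we replace the span by its subdivision and start the new searches. All other searches keep their progress, since their comparisons were with the true answer. A span whose true pair is absent cannot be present when we stop, so it is eventually subdivided.

Each span takes $O(\ell)$ steps. A step, or the creation of a span, needs $O(\ell)$ tests and $O(\ell^2)$ further time. Summing over the $H$ spans gives the stated bounds.
\end{proof}

\end{document}
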